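\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,cite}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}
\allowdisplaybreaks

\begin{document}

\title{Equilibrium Existence in Energy Sharing Games with Line Limits Is NP-Hard on Trees and $\Sigma_2^p$-Hard on Meshed Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Prosumers who share energy through linear demand bids play a game whose generalized Nash equilibrium (GNE) solves a convex optimization problem, provided that the lines have no limits. This paper determines what remains of that equivalence when line limits are enforced by nodal prices under the DC power flow model. Each prosumer still bids one number. On radial networks, deciding whether a pure equilibrium exists is strongly NP-hard. On meshed networks of treewidth at most ten, with data written in binary, it is $\Sigma_2^p$-hard, and checking a given bid profile is coNP-complete. The hard games have linear costs and prosumer-specific elasticities. Matching upper bounds hold for convex quadratic costs when the task is to distinguish games with an equilibrium within a given bid bound from games with no approximate equilibrium. Consequently, unless the polynomial hierarchy collapses, the radial game has no polynomial-time transformation into a convex quadratic program, and the meshed game has none even into a bounded mixed-integer quadratic program.
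\end{abstract}

\section{Introduction}
Energy sharing lets the owners of distributed generators cover one another's shortages. In the mechanism of \cite{Chen19}, each prosumer submits the intercept of a linear demand function, and a platform clears the market. Wang \emph{et al.} \cite{Wang19} showed that, even with generation limits, the generalized Nash equilibrium (GNE) of this game can be recovered from a convex optimization problem, which they solved by neighbor communication. They closed by asking when such a transformation exists for more general games. For power systems the first case to settle is that of line limits, since traded energy has to be delivered. Earlier work on bidding over networks falls into two groups.

The first group looks for rules under which the equilibrium solves a convex program. The parameterized supply functions of \cite{JT11} are carried over to networks in \cite{LB,XBW}. Line limits are added to the energy sharing game in \cite{Buy,CZLW}. There it is observed that the GNE may be absent or not unique, and a price regulation is introduced to restore an equivalent optimization problem.

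The second group keeps nodal pricing unchanged and computes equilibria numerically. Intercept bidding on a DC network is studied in \cite{HMP}, and related games are formulated as equilibrium problems with equilibrium constraints in \cite{HR}. In \cite{RCS}, stationarity conditions are written as a mixed-integer program, whose solutions must then be tested for being equilibria. Congestion has long been known to create multiple equilibria \cite{Oren} and to destroy pure ones \cite{BBS}.

These works leave open whether the unregulated game has a compact reformulation that delivers an equilibrium whenever one exists. General complexity results do not decide this. Equilibrium existence among Stackelberg leaders is $\Sigma_2^p$-hard \cite{NASP}, but each leader there has many variables and its own bilevel program. In energy sharing, each player chooses one number, and the common lower level is a projection onto the feasible power injections.

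This paper answers the question. The contributions are as follows.
\begin{itemize}
\item On radial networks, existence of a pure GNE is strongly NP-hard, even for trees of depth two. A given profile can be checked in polynomial time.
\item On meshed networks of treewidth at most ten, with binary data, existence is $\Sigma_2^p$-hard and checking a profile is coNP-complete.
\item For convex quadratic costs, a gap version of the existence problem is complete for NP and for $\Sigma_2^p$, respectively. If the polynomial hierarchy does not collapse, integer variables suffice to reformulate the radial game approximately, convex quadratic programs do not, and bounded mixed-integer quadratic programs do not suffice for the meshed game.
\end{itemize}
The lower bounds use linear costs and, as allowed in \cite{Wang19}, elasticities that differ between prosumers.

The proofs turn the two known effects of congestion into devices. The multiplicity seen in \cite{Oren,CZLW} gives a step in the supply curve whose position the equilibrium can choose. The nonexistence seen in \cite{BBS} gives a test of whether the whole supply curve is nearly affine. On meshed networks, one bid then sweeps through exponentially many congestion patterns. That one parameter can encode an NP-hard search is known for parametric flows \cite{DS} and bilevel linear programs \cite{SC}. Our encoding uses the sawtooth expansion of the square function from \cite{Yar}.

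Section~\ref{sec:pre} collects preliminaries, and Section~\ref{sec:model} defines the game. Section~\ref{sec:main} states the results. Section~\ref{sec:blocks} constructs the two devices. Sections~\ref{sec:rad} and~\ref{sec:mesh} prove the lower bounds, and Section~\ref{sec:con} concludes. The upper bounds are proved in the Appendix.

\section{Preliminaries}\label{sec:pre}
The projection of $x\in\mathbb R$ onto $[-F,F]$ is denoted by $[x]_F$. The \emph{size} of a rational object is its binary encoding length. We use the standard bounds on the sizes of vertices and facets of rational polyhedra \cite[Ch.~10]{Sch}.

The class $\Sigma_2^p$ consists of the problems of the form $\exists x\,\forall x'$ followed by a polynomial-time predicate, where $x,x'$ have polynomial length. If $\Sigma_2^p\subseteq{\rm P}^{\rm NP}$, the polynomial hierarchy collapses. A promise problem belongs to a class if some language in the class contains all its yes-instances and none of its no-instances.

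We reduce from two problems.
\begin{itemize}
\item \emph{Equal partition.} Given positive integers $c_1,\dots,c_N$ with sum $mB$, can they be split into $m$ groups of sum $B$? This contains 3-Partition and is NP-hard with unary data \cite{GJ}.
\item \emph{Generalized subset sum.} Given $u\in\mathbb Z^k$, $c\in\mathbb Z^N$ and $c_0\in\mathbb Z$, is there $x\in\{0,1\}^k$ such that
\begin{equation}\label{gss}
u^{\rm T}x+c^{\rm T}\omega\ne c_0\quad\text{for all }\omega\in\{0,1\}^N?
\end{equation}
Such an $x$ is called a \emph{witness}. The problem is $\Sigma_2^p$-complete \cite{BKLPR}. For $k=0$ it is the complement of subset sum and is coNP-complete.
\end{itemize}

\section{Energy Sharing Game with Line Limits}\label{sec:model}
\subsection{Model of prosumers and network}
The network is a connected graph, and it is \emph{radial} if it is a tree. Line $(j,k)$ has susceptance $\chi_{jk}>0$ and a limit in $(0,\infty]$. Writing $\theta$ for the negative of the phase angles, the flow from $j$ to $k$ is $\chi_{jk}(\theta_k-\theta_j)$.

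Prosumers $1,\dots,n$ are located at buses, and a bus may have none. Prosumer $i$ has load $D_i$, buys $q_i$ and generates $p_i=D_i-q_i$ at cost $h_i(p_i)$. Let $\mathcal Q$ be the polyhedron of all $q$ with $\sum_iq_i=0$ whose flows respect the limits in both directions.

Prosumer $i$ bids the intercept $b_i\in\mathbb R$ of the demand function $q_i=b_i-a_i\mu_i$, where the elasticity $a_i>0$ is fixed. The platform maximizes the declared welfare and charges nodal prices:
\begin{equation}\label{clear}
q(b)=\arg\min_{q\in\mathcal Q}\sum_i\frac{(q_i-b_i)^2}{2a_i},\quad
\mu_i(b)=\frac{b_i-q_i(b)}{a_i}.
\end{equation}

\subsection{Energy sharing game}
Given the other bids $b_{-i}$, prosumer $i$ solves
\begin{subequations}\label{game}
\begin{align}
\min_{b_i}\quad&h_i(D_i-q_i(b))+\mu_i(b)q_i(b)\\
\text{s.t.}\quad&\underline p_i\le D_i-q_i(b)\le\overline p_i.\label{cap}
\end{align}
\end{subequations}
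A profile $b$ is an \emph{$\varepsilon$-GNE} if it satisfies \eqref{cap} for all $i$ and every $b_i$ solves \eqref{game} up to an additive error $\varepsilon$. A GNE is a $0$-GNE.

\begin{assumption}\label{as}
Each $h_i$ is a convex polynomial of degree at most two. All data are rational, except that limits may be infinite.
\end{assumption}

If $h_i(p_i)=v_ip_i$, we call $v_i$ the \emph{value} of prosumer $i$. It then maximizes its \emph{profit} $(v_i-\mu_i)q_i$. Negative values are harmless: adding a constant $v$ to all values and $a_iv$ to each bid changes neither trades nor profits.

\begin{remark}
Without line limits, all prices equal $\sum_ib_i/\sum_ia_i$, and \eqref{game} is the game of \cite{Wang19} with the sign of $a_i$ reversed. With equal elasticities, \eqref{clear} is the clearing rule of \cite{Buy,CZLW} before price regulation.
\end{remark}

\section{Existence of GNE and Equivalent Problems}\label{sec:main}
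To avoid questions about irrational equilibria, we use the following promise problem.

\begin{definition}
An instance of \textsc{Existence} is a game satisfying Assumption~\ref{as}, together with rationals $\bar b,\varepsilon>0$. It is a yes-instance if there is a GNE with $\|b\|_\infty\le\bar b$. It is a no-instance if there is no $\varepsilon$-GNE at all.
\end{definition}

Hardness of \textsc{Existence} implies the same hardness for deciding whether an exact GNE exists.

\begin{theorem}\label{th:rad}
For radial networks, under Assumption~\ref{as}:
\begin{enumerate}
\item whether a rational profile is an $\varepsilon$-GNE, for a given rational $\varepsilon\ge0$, can be decided in polynomial time;
\item \textsc{Existence} is NP-complete.
\end{enumerate}
Hardness holds for trees of depth two with one prosumer per bus, linear costs and no generation limits, where all finite data, including $\bar b$ and $\varepsilon$, are ratios of polynomially bounded integers.
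\end{theorem}

\begin{theorem}\label{th:mesh}
For general networks, under Assumption~\ref{as}:
\begin{enumerate}
\item deciding whether a rational profile is an $\varepsilon$-GNE is coNP-complete, and it remains so for $\varepsilon=0$;
\item \textsc{Existence} is $\Sigma_2^p$-complete.
\end{enumerate}
Both hardness statements hold for networks of treewidth at most ten with at most one prosumer per bus, linear costs and no generation limits.
\end{theorem}

We now formalize the method of \cite{Wang19} in a generous way. An \emph{equivalent transformation} is a pair of polynomial-time algorithms. The first maps an instance of \textsc{Existence} to an optimization problem. On yes-instances this problem must have an optimal solution, and the second algorithm must map the instance and any rational optimal solution to an $\varepsilon$-GNE. Nothing is required on other instances, and the set of all equilibria need not be described.

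\begin{corollary}\label{cor}
Under Assumption~\ref{as}:
\begin{enumerate}
\item radial games have an equivalent transformation into $0$--$1$ linear programs;
\item unless ${\rm P}={\rm NP}$, they have none into convex quadratic programs;
\item unless the polynomial hierarchy collapses, games of treewidth at most ten have none into mixed-integer programs with bounded variables, linear constraints and a possibly nonconvex quadratic objective.
\end{enumerate}
\end{corollary}
\begin{proof}
1) By the Appendix, a yes-instance has an $\varepsilon$-GNE of polynomial size. Write the test of Theorem~\ref{th:rad} as a Boolean circuit in the bits of $b$, and express its gates and its acceptance by $0$--$1$ linear constraints.

2) Solving the program, decoding the solution and testing the resulting profile would decide \textsc{Existence} in polynomial time.

3) If such a program is feasible, it has an optimal solution of polynomial size: fix the integer variables and use the corresponding fact for quadratic programs \cite{Vav}. An NP oracle finds such a solution by binary search, and one more call tests the decoded profile. Hence $\Sigma_2^p\subseteq{\rm P}^{\rm NP}$.
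\end{proof}

The use of the polynomial hierarchy to exclude reformulations is standard; see \cite{Woe,ASS}.

\section{Two Building Blocks}\label{sec:blocks}
Suppose that a group of prosumers is attached to the rest of the network at one bus, its \emph{terminal}. The two sides of \eqref{clear} are linked only by the requirement that the group withdraws the power that the rest delivers. Attach a multiplier $\ell$ to this equation. The two resulting strictly convex problems define the \emph{demand} $X(\ell)$ of the group and the \emph{supply} $Z(\ell)$ that it faces. Both are continuous, $X$ is nonincreasing, and $Z$ is nondecreasing and depends only on outside bids. The market clears where $X(\ell)=Z(\ell)$.

The optimality conditions give three rules.
\begin{itemize}
\item A prosumer at the terminal contributes $b_i-a_i\ell$ to $X$ and pays the price $\ell$. By its bid it can select any terminal price.
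\item A subtree with demand $X'$ behind a line of limit $F$ contributes $[X'(\ell)]_F$.
\item A single prosumer behind such a line has $(\mu_i-\ell)q_i\ge0$, and $\mu_i=\ell$ if $|b_i-a_i\ell|\le F$.
\end{itemize}
If the group has a prosumer at the terminal, we call $X^{-1}(y)$ its \emph{marginal price} at withdrawal $y$. It is the derivative of the group's declared welfare with respect to $y$.

In this section, $Y\ge1$ and $0<\eta\le1$ are fixed, and the network guarantees $|Z|\le Y$.

\subsection{Cells}
A \emph{cell with window} $[\alpha,\beta]$ has two prosumers. The buyer, with index 1, has value $\beta$ and is at the terminal. The seller, with index 2, has value $\alpha$ and is on a leaf behind a line of limit $G$. Both have elasticity $a$, where
\[
G=20Y(1+\beta-\alpha)/\eta,\qquad a=2G/\eta .
\]
Thus $X(\ell)=b_1-a\ell+[b_2-a\ell]_G$. For $|y|\le Y$, the cell is \emph{set to} $(\pi,y)$ if
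\[
b_1=y+G+a\pi,\qquad b_2=-G+a\pi .
\]
In that case $X(\pi)=y$.

\begin{lemma}\label{cell}
A cell has the following properties.
\begin{enumerate}
\item For any bids, its marginal price varies by at most $\eta$ over $[-Y,Y]$.
\item In every $\eta$-GNE, its terminal price is in $[\alpha-\eta,\beta+\eta]$.
\item Let it be set to $(\pi,y)$ with $\alpha+\eta\le\pi\le\beta-\eta$. If $Z=y$ on $[\pi,\pi+\eta]$, neither of its prosumers gains by deviating.
\end{enumerate}
\end{lemma}
\begin{proof}
1) The slope of $X$ is at most $-a$, and $a\ge40Y/\eta$.

2) Either prosumer can obtain zero trade, so both profits are at least $-\eta$. Suppose that the terminal price is $\mu>\beta+\eta$. Buying more than one unit would lose more than $\eta$, so $q_1,q_2\le1$. Since $|q_1+q_2|\le Y$, we get $q_1,q_2\ge-2Y$. Hence the line is not saturated, and the buyer's profit is at most $2Y(\mu-\beta)$.

Let the buyer lower the price by $8Y/a\le\eta/5$. Then $q_2\ge6Y$, so the buyer sells at least $5Y$. It gains at least
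\[
5Y(\mu-\beta-\eta/5)-2Y(\mu-\beta)>\eta,
\]
a contradiction. If $\mu<\alpha-\eta$, the same argument gives $-1\le q_1,q_2\le2Y$, and the buyer gains more than $\eta$ by raising the price by $8Y/a$.

3) The buyer's profit is $(\beta-\pi)(G+y)>0$. Raising the price by at most $\eta$ leaves its purchase unchanged. Raising it further yields at most
\[
(\beta-\pi-\eta)(G+Y)\le(\beta-\pi)(G-Y).
\]
Suppose that it lowers the price by $t>0$. If $at\ge2G$, then $q_1\le y-G<0$ and its profit is negative. Otherwise its profit is at most $(\beta-\pi+t)(G+y-at)$. This is no improvement, because $a(\beta-\pi)\ge2G\ge G+y$.

The seller's profit is $(\pi-\alpha)G>0$. After a deviation it sells $G-e$ for some $e\in[0,2G]$. The terminal price $\ell$ then satisfies $a(\ell-\pi)+Z(\ell)-y=e$, so $\pi\le\ell\le\pi+e/a$. If $e>G$, its profit is negative. Otherwise its profit is at most $(\pi-\alpha+e/a)(G-e)\le(\pi-\alpha)G$.
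\end{proof}

\subsection{The hub}
A \emph{hub with parameter} $W\ge1$ consists of a buyer of value $V$ and a seller of value $-V$, both with elasticity $A$, where
\[
K=8W+2Y,\qquad A=(10KY/\eta)^2,\qquad V=AW.
\]
The buyer is at the terminal, and the seller is on a leaf behind an unlimited line. The next lemma shows that the hub tests whether $Z$ stays within $\ell^2/W$ of a line.

\begin{lemma}\label{hub}
The hub has the following properties.
\begin{enumerate}
\item In every $\eta$-GNE there is an affine function $\mathcal L$ with
\[
|Z(\ell)-\mathcal L(\ell)|\le\ell^2/W+\eta\quad\text{for }|\ell|\le K.
\]
\item Let $d\in\{0,1\}$ and $E(\ell)=Z(\ell)-Z(0)-d\ell$. Suppose that
\[
|E(\ell)|\le\max\{0,\ell^2/W-\eta\}\quad\text{for }|\ell|\le K.
\]
Then there are hub bids, computable from $Z(0)$ and $d$, at which the hub price is $\mu=-Z(0)/(2A+3d)$ and neither hub prosumer gains by deviating.
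\end{enumerate}
\end{lemma}
\begin{proof}
Let $\mu$ be the hub price, $q$ the buyer's purchase and $r$ the seller's sale, so $q-r=Z(\mu)$. For $\ell=\mu+t$, put
\[
S=At+Z(\ell)-Z(\mu).
\]
If the buyer moves the price to $\ell$, it buys $q+S$. If the seller does so, it sells $r-S$. Their respective gains are
\begin{equation}\label{gains}
(V-\ell)S-tq,\qquad tr-(V+\ell)S.
\end{equation}

1) Both gains are at most $1$, so their sum $-2\ell S-tZ(\mu)$ is at most $2$. Take $\ell=\mu/2$. As $S$ has the sign of $t$ and $|S|\ge A|t|$, we obtain $A\mu^2\le Y|\mu|+4$. Hence $|\mu|\le3/\sqrt A$.

For $|\ell|\le K$, the two bounds on \eqref{gains} now give
\begin{align*}
|VS-tq|&\le|\ell S|+Y|t|+1\\
&\le A\ell^2+AK|\mu|+5KY.
\end{align*}
Divide by $V=AW$. The function $S-tq/V$ is $Z(\ell)$ minus an affine function of $\ell$, and $K|\mu|+5KY/A<\eta$.

2) We have $|\mu|\le Y/(2A)$, so $\mu^2/W\le\eta$ and $E(\mu)=0$. Put
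\[
q=(A+d)(V-\mu),\qquad r=(A+d)(V+\mu).
\]
Then $q-r=Z(\mu)$, so the bids $q+A\mu$ and $-r+A\mu$ clear at $\mu$. Since $S=(A+d)t+E(\ell)$, the gains \eqref{gains} equal
\[
(\pm V-\ell)E(\ell)-(A+d)t^2 .
\]
Also $At^2\ge A\ell^2-Y|\ell|$. It therefore suffices to show, whenever $E=E(\ell)\ne0$, that
\[
V|E|+|\ell|(|E|+Y)\le A\ell^2 .
\]
Always $|E|\le2Y+|\ell|$. If $|\ell|\le K$, the first term is at most $A\ell^2-A\eta$, and the second is at most $3K^2\le A\eta$. If $|\ell|>K$, then $|E|\le2|\ell|$, and the two terms are at most $A\ell^2/4$ and $3\ell^2$.
\end{proof}

\begin{remark}
The lower bounds also hold with finite generation limits, as in \cite{Wang19}. Impose $|q_i|\le\bar q$, where $\bar q$ exceeds $20AV$ and every trade that the lines permit outside the hub. The equilibria constructed below remain feasible, so only Lemma~\ref{hub}.1 needs attention. The proof of Lemma~\ref{cell}.2 applies to the hub and gives $|\mu|\le V+1$. If $|q|>10AV$, the buyer gains more than $1$ in \eqref{gains} from the feasible move $t=-\operatorname{sign}q$. Thus $|q|\le10AV$. Every deviation used in Lemma~\ref{hub}.1 has $|S|\le4AV$ and is therefore feasible.
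\end{remark}

\section{Radial Networks}\label{sec:rad}
This section proves the hardness statement of Theorem~\ref{th:rad}.

\subsection{Construction}
Given an instance of equal partition, put
\begin{gather*}
\kappa=\frac1{10B},\qquad \varepsilon=\eta=\frac\kappa{10},\qquad R=\frac{3(4m+2)}\kappa,\\
W=\frac{R^2}{1/2+\kappa},\qquad M=4R^2,\qquad Y=R+M.
\end{gather*}
The root of the tree is the terminal of a hub with parameter $W$. One further prosumer, the \emph{ramp}, has value $0$ and elasticity $1$ and is joined to the root by a line of limit $R$. With bid $b_0$ it supplies $[\ell-b_0]_R$ to the hub.

A \emph{step of height} $h$ is a cell whose terminal is joined to the root by a line of limit $h/2$. By Lemma~\ref{cell}, its supply rises from $-h/2$ to $h/2$ over a price interval of length at most $\eta$. In an $\eta$-GNE, this interval lies within $2\eta$ of the window. A step is \emph{fixed at} $\pi$ if its window is $[\pi-\eta,\pi+\eta]$.

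Let $t_i=R+i-\frac12$. Begin with steps of height $1$ fixed at $t_i$ and at $-t_i$, for $i=1,\dots,M$. Then, for each $i_0\in\{0,2m+1\}$, modify the \emph{block} of prices $[R+i_0,R+i_0+2m+1]$ as follows.
\begin{itemize}
\item Remove the steps at $t_{i_0+2},t_{i_0+4},\dots,t_{i_0+2m}$.
\item For each $j$, add an \emph{item}: a step of height $c_j/B$ with window $[R+i_0+1,R+i_0+2m]$.
\end{itemize}
The tree has depth two and one prosumer per bus. For unary input, it has polynomially many buses, and all its finite data are ratios of polynomially bounded integers. The bids used next are polynomially bounded as well, which fixes $\bar b$.

\subsection{A partition gives a GNE}
In each block, assign the items of the $k$th group to the $k$th vacated price. Set each step of height $h$, fixed at or assigned to $\pi$, to $(\pi,\frac h2\operatorname{sign}\pi)$. Let the ramp bid $0$.

The total height at each price $\pm t_i$ is $1$. Hence the hub faces $Z(\ell)=\ell$ for $|\ell|\le R$. For $R\le|\ell|\le R+M$,
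\[
|Z(\ell)-\ell|\le\tfrac12+\eta\le\ell^2/W-\eta.
\]
For larger $|\ell|$ we have $|\ell|\ge2W$, so $|Z(\ell)-\ell|\le|\ell|\le\ell^2/W-\eta$. Lemma~\ref{hub}.2 with $d=1$ gives optimal hub bids with price $0$.

At this price the line to each step is saturated. The supply faced by a step is therefore constant over all prices with the sign of its $\pi$, and Lemma~\ref{cell}.3 applies. The ramp trades nothing at a price equal to its value. It faces a nondecreasing supply, so it can buy only at a higher price and sell only at a lower one. Thus the profile is a GNE.

\subsection{An $\eta$-GNE gives a partition}
The two kinks of the ramp are $2R>4m+2$ apart, so the ramp is affine on at least one block. Fix that block. The steps that do not belong to it are constant on it. Let $g(\ell)$ be the total rise of its own steps up to price $\ell$. By Lemma~\ref{hub}.1, there is an affine $\mathcal L$ such that, on the block,
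\begin{equation}\label{corr}
|g-\mathcal L|\le(\tfrac12+\kappa)(1+\kappa/3)^2+\eta\le\tfrac12+2\kappa.
\end{equation}
The block has length $2m+1$, and $g$ rises by $2m+1$ over it. So the slope of $\mathcal L$ is in $[0,2]$.

Let $\pi_k=t_{i_0+2k+1}$, $k=0,\dots,m$, be the prices of the fixed steps in the block. Let $u_k^\pm$ be the total rise of its items up to price $\pi_k\pm5\eta$. Then
\[
g(\pi_k-5\eta)=k+u_k^-,\qquad g(\pi_k+5\eta)=k+1+u_k^+ .
\]
With $\Lambda_k=\mathcal L(\pi_k)-k-\frac12$, inequality \eqref{corr} gives
\[
\Lambda_k-3\kappa\le u_k^-\le u_k^+\le\Lambda_k+3\kappa.
\]
The sequence $\Lambda_k$ is affine in $k$, while $u_0^\pm=0$ and $u_m^\pm=m$. Hence $|\Lambda_k-k|\le3\kappa$ and $|u_k^\pm-k|\le6\kappa$.

No item is partly risen at $\pi_k$, since this would give $u_k^+-u_k^-\ge1/B>6\kappa$. The total height of the items that have risen by $\pi_k$ is thus a multiple of $1/B$ within $6\kappa$ of $k$. It therefore equals $k$. The items that rise between $\pi_{k-1}$ and $\pi_k$, for $k=1,\dots,m$, form the required groups. \hfill$\square$

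\section{Meshed Networks}\label{sec:mesh}
This section proves the hardness statements of Theorem~\ref{th:mesh}. The equilibrium prices of $k$ cells will select $x$ in \eqref{gss}, and a deviation at the hub will search over all $\omega$.

\subsection{A parametric linear program}
Take the least $L\ge2$ with $2^L>4(\|u\|_1+\|c\|_1+|c_0|)$, and put
\[
m=(N+1)L+4,\quad\delta=2^{-m},\quad\kappa=\frac\delta{64},\quad R=\frac1{4\kappa}.
\]
Let $T(\zeta)=\min\{2\zeta,2-2\zeta\}$ be the tent map. For $z=(z_0,\dots,z_m)$ and $x\in\mathbb R^k$, define
\begin{align*}
\psi(z,x)=\max\Big\{&4\Big|u^{\rm T}x+\sum_{j=1}^Nc_jz_{(j-1)L}-c_0\Big|,\\
&\max_{1\le j\le N}2^{L-1}z_{(j-1)L+1}\Big\}-1,
\end{align*}
and $\phi(z,x)=\max\{z_m,\psi(z,x)\}$. The function $\psi$ is $2^L$-Lipschitz in the maximum norm and involves no $z_l$ with $l>NL$.

Let $\Theta$ be the polytope of points $(s,z,w,x)$ with
\begin{gather*}
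0\le z_0\le1,\qquad 0\le z_l\le T(z_{l-1})\quad(1\le l\le m),\\
0\le s\le R+z_0,\quad x\in[0,1]^k,\quad\phi(z,x)\le w\le2^L .
\end{gather*}
For $\tau\in\mathbb R$ and $\pi\in\mathbb R^k$, consider the objective
\[
J_{\tau,\pi}=\tau s-\frac12\Big(z_0-\sum_{l=1}^m4^{-l}z_l\Big)-\frac{\delta^2}4w+\pi^{\rm T}x .
\]

\begin{lemma}\label{lp}
The maximizers of $J_{\tau,\pi}$ over $\Theta$ have the following properties.
\begin{enumerate}
\item If $\tau<0$, then $s=0$.
\item Let $x^*$ be a witness and $\pi=2x^*-\mathbf 1$. For $\tau<0$, the only maximizer is $(0,0,\phi(0,x^*),x^*)$. For $\tau\ge0$, every maximizer has $s\le R+\tau+33\kappa$.
\item Suppose that there is no witness. For every $\pi$ there is $\zeta\in[\delta,1]$ such that, for $\tau=\zeta-47\kappa$, every maximizer has $s\ge R+\zeta$.
\end{enumerate}
\end{lemma}
\begin{proof}
A maximizer has $w=\phi(z,x)$. It has $s=0$ if $\tau<0$, and $s=R+z_0$ if $\tau>0$. This proves 1).

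Fix $z_0$ and $x$. We claim that the only optimal $z$ is the orbit
\[
\gamma(z_0)=(z_0,T(z_0),\dots,T^m(z_0)).
\]
For $j=m,m-1,\dots,1$ in turn, raise $z_j$ at unit speed to $T(z_{j-1})$, keeping $z_l=T^{l-j}(z_j)$ for $l>j$. Coordinate $l$ moves at speed $2^{l-j}$. So $\frac12\sum_l4^{-l}z_l$ grows at rate at least
\[
\tfrac12\,4^{-j}\Big(1-\sum_{i=1}^{m-j}2^{-i}\Big)=2^{-j}\delta/2 .
\]
Meanwhile $\delta^2\phi/4$ changes at rate at most $\delta^22^{m-j}/4=2^{-j}\delta/4$. The objective strictly increases, which proves the claim.

The function $C_0(\zeta)=\frac12(\zeta-\sum_{l=1}^m4^{-l}T^l(\zeta))$ is the piecewise linear interpolant of $\zeta^2/2$ at the multiples of $\delta$ \cite{Yar}. On the grid interval $[\zeta-\delta,\zeta]$, its slope is $\zeta-32\kappa$. It remains to maximize $\tau s-C(z_0)$, where
\[
C(\zeta)=C_0(\zeta)+\min_{x\in[0,1]^k}\Big\{\frac{\delta^2}4\phi(\gamma(\zeta),x)-\pi^{\rm T}x\Big\}.
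\]
As the value function of a linear program, $C$ is convex.

2) Since $\delta^22^L/4<1$, the minimum is attained only at $x^*$. Suppose that $\psi(\gamma(\zeta),x^*)\le1$ for some $\zeta$. Then $z_{(j-1)L+1}\le2^{2-L}$, so $z_{(j-1)L}$ is within $2^{1-L}$ of a bit $\omega_j$. It follows that
\[
|u^{\rm T}x^*+c^{\rm T}\omega-c_0|\le\tfrac12+2^{1-L}\|c\|_1<1,
\]
contrary to \eqref{gss}. Hence $\phi=\psi$ along all orbits, and the slopes of $C$ and $C_0$ differ by at most $\delta^22^{(N+1)L}/4=\kappa$. Thus $C$ is strictly increasing, and its left derivative at any $z_0>0$ is at least $z_0-33\kappa$. Both assertions follow.

3) Let $x$ be a binary maximizer of $\pi^{\rm T}x$ over $[0,1]^k$. It is not a witness, so $u^{\rm T}x+c^{\rm T}\omega=c_0$ for some $\omega$. The map $T^L$ sends each of $[0,2^{-L}]$ and $[1-2^{-L},1]$ affinely onto $[0,1]$. Hence there is a dyadic interval $I$ of length $2^{-NL}$ on which $|T^{(j-1)L}(\zeta)-\omega_j|\le2^{-L}$ for all $j$.

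On $I$ we have $\psi(\gamma(\zeta),x)\le0$. So $\phi(\gamma(\zeta),x)=T^m(\zeta)$, which is the least value possible for any choice of $x$. Therefore $C=C_0+\delta^2T^m/4-\pi^{\rm T}x$ on $I$. Choose a grid interval $[\zeta-\delta,\zeta]\subset I$ on which $T^m$ decreases. There $C$ has slope $\zeta-48\kappa$. Since $\tau=\zeta-47\kappa$ is larger and positive, convexity gives $z_0\ge\zeta$, and $s=R+z_0$.
\end{proof}

\subsection{Realization by a network}
\emph{Symmetric constraints.} Line limits are two-sided, so we add a coordinate $o$. For each inequality $g^{\rm T}\theta\le e$ of $\Theta$, choose $e'<e$ of polynomial size with $g^{\rm T}\theta\ge e'$ on $\Theta$, and impose
\[
\Big|g^{\rm T}\theta-\frac{e+e'}2\,o\Big|\le\frac{e-e'}2 .
\]
Together with $|o|\le1$, these constraints define a polytope $\hat\Theta$ whose face $o=1$ is $\Theta$. From now on $\theta$ includes $o$.

\emph{Lines.} Create a root bus with angle $0$ and one bus for each coordinate of $\theta$, whose angle is that coordinate. Join each coordinate bus to the root by an unlimited line of susceptance $1$. These buses and the root are the terminals.

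Consider a constraint $|g^{\rm T}\theta|\le F$ of $\hat\Theta$. Give $g$ a root entry so that its entries sum to zero, and scale the constraint so that the positive entries sum to one. Let $0<\sigma\le1$. Add two buses $v^+,v^-$ without prosumers. Join terminal $j$ to $v^+$ if $g_j>0$ and to $v^-$ if $g_j<0$, by an unlimited line of susceptance $\sigma|g_j|$. Join $v^+$ to $v^-$ by a line of susceptance $\sigma$ and limit $\sigma F/3$. Subtracting the balance equations at the two new buses gives
\[
3(\theta_{v^+}-\theta_{v^-})=g^{\rm T}\theta .
\]
So the last line enforces exactly the given constraint.

After doing this for every constraint, the feasible terminal angles are exactly $\hat\Theta$. The withdrawals at the coordinate buses are
\begin{equation}\label{wd}
y(\theta)=\theta+\sigma H\theta,
\end{equation}
where $H$ has polynomial size and does not depend on $\sigma$. The root balances their sum. Choose $Y\ge1$ of polynomial size that bounds all terminal withdrawals for all $\sigma\le1$.

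\emph{Prosumers.} Put $W=1/\kappa$, $K=8W+2Y$ and $\mu_0=2R+40\kappa$. For $\ell=\mu_0+\tau$,
\begin{equation}\label{par}
\ell^2/W=R+\tau+40\kappa+\kappa(\tau+40\kappa)^2 .
\end{equation}
At a vertex of $\hat\Theta$ with $o<1$, the number $1-o$ has polynomial size. We can therefore compute $P$ of polynomial size such that every maximizer of $\hat J_{\tau,\pi}=J_{\tau,\pi}+Po$ over $\hat\Theta$ has $o=1$, whenever $|\mu_0+\tau|\le K+1$ and $\|\pi\|_\infty\le3$. In this range, Lemma~\ref{lp} applies to $\hat J$.

The \emph{nominal price} of a coordinate bus is $\mu_0$ plus the coefficient of that coordinate in $\hat J_{\tau,\pi}$. The nominal price of the root is $\mu_0$. Attach
\begin{itemize}
\item a hub with parameter $W$ at bus $s$;
\item a cell with window $[\mu_0-2,\mu_0+2]$ at each bus $x_j$;
\item at every other terminal, a cell whose window has radius $\eta$ around the nominal price, which there does not depend on $\tau$ or $\pi$.
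\end{itemize}

To bound the treewidth, delete the root, the buses $o$ and $w$, and the four auxiliary buses of the two inequalities that come from the absolute value in $\psi$. Each remaining pair $v^\pm$ touches at most one terminal, or two consecutive terminals of the sequence $s,z_0,\dots,z_m$. The sellers are on leaves. What remains has treewidth at most three, so the network has treewidth at most ten.

\emph{Choice of $\eta$ and $\sigma$.} For a witness $x^*$ and $\pi=2x^*-\mathbf 1$, let $\theta^*$ be the point of Lemma~\ref{lp}.2 with $o=1$. Without knowing $x^*$, we can compute $\rho>0$ of polynomial size such that
\begin{equation}\label{sharp}
\hat J_{\tau,\pi}(\theta^*)-\hat J_{\tau,\pi}(\theta)\ge\rho\|\theta-\theta^*\|_2
\end{equation}
for $\theta\in\hat\Theta$ and $-K-\mu_0\le\tau\le-\kappa$. Indeed, at the other vertices and the two extreme values of $\tau$, the left side is a positive rational of polynomial size. Convexity gives the remaining cases.

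The platform maximizes $\sum_jU_j(y_j(\theta))$ over $\hat\Theta$, where $j$ runs over the terminals and $U_j'$ is the marginal price. The supply faced by terminal $j$ at price $\ell$ is obtained by replacing $U_j(y_j)$ with $\ell y_j$. Call any such objective \emph{close to} $\hat J_{\tau,\pi}$ if each $U_j'$ is within $3\eta$ of its nominal price on $[-Y,Y]$. Here $|\mu_0+\tau|\le K$ and $\|\pi\|_\infty\le3$.

The withdrawals sum to zero, so $\mu_0$ cancels from the gradient. By \eqref{wd}, the gradient of a close objective differs from $\nabla\hat J_{\tau,\pi}$ by at most $\eta+\sigma$ times a computable number of polynomial size that is independent of $\eta$ and $\sigma$. Put $\xi=\kappa^4/100$. Choose $\eta\le\xi$ and $\sigma$, of polynomial size, so small that on $\hat\Theta$:
\begin{itemize}
\item a close objective minus $\hat J_{\tau,\pi}$ has Lipschitz constant less than $\rho$ and oscillation at most $\kappa\xi/2$;
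\item the hub's withdrawal differs from $s$ by at most $\xi/2$.
\end{itemize}
Set $\varepsilon=\eta$. This determines the game in polynomial time. The bids constructed below have a bound $\bar b$ of polynomial size that does not depend on the witness.

We record one consequence. Suppose that the objective defining the hub's supply $Z(\mu_0+\tau)$ is close to $\hat J_{\tau,\pi}$. Let $s_\pm$ be the $s$-coordinates of maximizers of $\hat J_{\tau\pm\kappa,\pi}$. Then
\begin{equation}\label{sand}
s_--\xi\le Z(\mu_0+\tau)\le s_++\xi .
\end{equation}
Indeed, the actual maximizer is optimal for $\hat J_{\tau,\pi}$ up to $\kappa\xi/2$. Adding this inequality to the optimality inequality for $\tau+\kappa$ gives $\kappa(s-s_+)\le\kappa\xi/2$. The lower bound is obtained in the same way from $\tau-\kappa$.

\subsection{A witness gives a GNE}
Let $x^*$ be a witness and $\pi=2x^*-\mathbf 1$. Set each cell to its nominal price and its withdrawal at $\theta^*$. By Lemma~\ref{cell}.1, the objective defining the hub's supply at $\ell=\mu_0+\tau$ is close to $\hat J_{\tau,\pi}$ for $|\ell|\le K$.

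For $-K\le\ell\le\mu_0-\kappa$, its maximizer is $\theta^*$ by \eqref{sharp}, so $Z(\ell)=Z(0)$. For $\mu_0-\kappa\le\ell\le K$, Lemma~\ref{lp}.2, \eqref{sand} and \eqref{par} give
\[
0\le Z(\ell)-Z(0)\le R+\tau+34\kappa+2\xi\le\ell^2/W-\eta .
\]
Lemma~\ref{hub}.2 with $d=0$ provides optimal hub bids, and the market clears at $\theta^*$.

With these bids, the hub's marginal price on $[-Y,Y]$ is within $2Y/A\le\eta$ of zero. Consider the supply faced by a cell at a price within $\eta$ of its nominal price. The objective defining it is close to $\hat J_{-\mu_0,\pi}$, so its maximizer is again $\theta^*$. Lemma~\ref{cell}.3 applies to every cell, and the profile is a GNE.

\subsection{Without a witness there is no $\eta$-GNE}
Suppose that there is no witness but there is an $\eta$-GNE. Let $\mu_0+\pi_j$ be the price at bus $x_j$. By Lemma~\ref{cell}, $\|\pi\|_\infty\le3$, and the objective defining the hub's supply $Z(\mu_0+\tau)$ is close to $\hat J_{\tau,\pi}$.

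By Lemma~\ref{lp}.1 and \eqref{sand}, $|Z(\ell)|\le\xi$ for $|\ell|\le1$. The affine function of Lemma~\ref{hub}.1 therefore satisfies $|\mathcal L(0)|\le2\xi$ and $|\mathcal L(\sqrt\xi)|\le3\xi$. Its slope is at most $5\sqrt\xi=\kappa^2/2$ in absolute value. Hence $|\mathcal L|\le\kappa$ on $[0,W]$.

Take $\zeta$ from Lemma~\ref{lp}.3, and let $\ell=\mu_0+\zeta-46\kappa\in[0,W]$. By \eqref{sand},
\[
Z(\ell)\ge R+\zeta-\xi .
\]
On the other hand, Lemma~\ref{hub}.1 and \eqref{par} give
\[
Z(\ell)\le\kappa+\ell^2/W+\eta\le R+\zeta-4\kappa+\eta .
\]
Since $\xi+\eta<4\kappa$, this is a contradiction. Thus \textsc{Existence} is $\Sigma_2^p$-hard.

Finally, take $k=0$. The point $\theta^*$ and the bids of the previous subsection can then be written down in polynomial time without knowing the answer, using the hub's withdrawal at $\theta^*$ in place of $Z(0)$. If no subset of $c$ sums to $c_0$, these bids form a GNE. Otherwise no profile is an $\eta$-GNE. Hence checking a profile is coNP-hard. \hfill$\square$

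\section{Conclusion}\label{sec:con}
Without line limits, the energy sharing game is a convex program. With line limits and nodal prices, the gap version of its existence problem is NP-complete on radial networks and $\Sigma_2^p$-complete on meshed ones. Under the usual complexity assumptions, a general convex quadratic reformulation therefore requires a change of the market rules, such as the one in \cite{Buy,CZLW}, or a restriction on the instances.

The results concern pure equilibria in the worst case. The constructions use unequal elasticities, and the meshed one uses numbers with polynomially many digits. They do not settle the cases of a common elasticity or of a fixed number of limited lines, nor whether $\Sigma_2^p$-hardness persists on planar networks.

\appendices
\section{Proofs of the Upper Bounds in Theorems \ref{th:rad} and \ref{th:mesh}}
For a face $\mathcal F$ of $\mathcal Q$, let $N_{\mathcal F}$ be its normal cone, and call $\mathcal F+\operatorname{diag}(a)N_{\mathcal F}$ a \emph{region}. The regions cover the space of bids, and each is defined by inequalities of polynomial size. On a region, $q(b)$ is the weighted projection onto the affine hull of $\mathcal F$. It is thus affine, with coefficients of polynomial size.

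\emph{1) Checking a profile is in coNP.} The outcome $q(b)$ and the constraints \eqref{cap} are evaluated in polynomial time. To certify a gain above $\varepsilon$, guess a prosumer $i$ and a face. The bids $b_i'$ for which $(b_i',b_{-i})$ lies in that region and respects $i$'s generation limits form an interval, which linear programming finds. On it the cost is a quadratic in $b_i'$, which can be minimized exactly.

\emph{2) On trees, checking is polynomial.} Root the tree at the bus of prosumer $i$. Compute the supply $Z$ that it faces from the leaves upward, by the rules of Section~\ref{sec:blocks}. Each line adds at most two breakpoints. The coefficients of each affine piece are signed sums of bids, elasticities and limits. The best deviation minimizes the explicit piecewise quadratic function $h_i(D_i-Z(\ell))+\ell Z(\ell)$ subject to $i$'s generation limits.

\emph{3) A yes-instance has an $\varepsilon$-GNE of polynomial size.} Below, $\Gamma$ is a sufficiently large number of polynomial size that depends only on the instance. Let $b^*$ be a GNE with $\|b^*\|_\infty\le\bar b$, and fix a region containing it. The profiles in that region that satisfy the bid bound and all constraints \eqref{cap} form a polytope. Write $b^*$ as a convex combination of at most $n+1$ of its vertices, and round the weights. For any rational $\nu\in(0,1)$, this gives a point $\hat b$ of the polytope with $\|\hat b-b^*\|_\infty\le\nu$, whose size is polynomial in the input size and $\log(1/\nu)$. Each cost at $\hat b$ is within $\Gamma\nu$ of its value at $b^*$.

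Since $0\in\mathcal Q$, the optimality condition of \eqref{clear} gives $\sum_j\mu_jq_j\ge0$ at every profile. Thus
\[
\mu_iq_i\ge\sum_{j\ne i}q_j(q_j-b_j)/a_j .
\]
Also $|q_i|\le\sum_{j\ne i}|q_j|$, and $h_i$ is bounded below by an affine function. Hence every improving deviation $b_i'$ from $\hat b$ has $|q_i|\le\Gamma$.

Let $\Pi$ be the Jacobian of $q$ on any region. The matrix $\operatorname{diag}(a)^{-1}\Pi$ is symmetric and positive semidefinite, so row $i$ vanishes if $\Pi_{ii}=0$. Otherwise $\Pi_{ii}$ is a positive rational of polynomial size. In both cases,
\[
\sum_{j\ne i}|\Pi_{ij}|\le\Gamma\,\Pi_{ii}.
\]
Integrating along segments gives
\[
q_i(b_i'-\Gamma\nu,b^*_{-i})\le q_i(b_i',\hat b_{-i})\le q_i(b_i'+\Gamma\nu,b^*_{-i}).
\]
By continuity, prosumer $i$ can obtain the same quantity against $b^*_{-i}$ with a bid within $\Gamma\nu$ of $b_i'$. That deviation is feasible, and its cost differs by at most $\Gamma^2\nu/a_i$. Since $b^*$ is a GNE, the gain from $b_i'$ at $\hat b$ is at most $(\Gamma+\Gamma^2/a_i)\nu$. This is below $\varepsilon$ for some $\nu$ of polynomial size.

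Guessing $\hat b$ and applying 1) places \textsc{Existence} in $\Sigma_2^p$. On radial networks, 2) places it in NP. \hfill$\square$

\end{document}
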